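# Frequent sets, iceberg cubes, and the dimension of a boolean query

Claude

*Autonomous unpublished manuscript*

## Abstract

Mannila and Toivonen proposed that the frequent sets of a table, stored with their exact frequencies, be used in place of the table for answering boolean queries. We describe the queries for which this works on every table, with additive error.

To each 0/1-valued query defined on all rows over $n$ binary attributes we attach a shattering dimension $k$. A threshold of $\varepsilon(2n/k)^{-O(k)}$ is low enough to determine the frequency of the query within $\varepsilon$. Above a threshold of $O(2^{-c\sqrt k})$, for a constant $c>0$, no estimation method can work. There are then two tables with the same frequent sets, the same negative border and the same exact frequencies for these, such that the query holds on at least 99% of one table and at most 1% of the other. Both exponents are attained up to constant factors. Consequently, if the $\sigma$-frequent sets always confine the frequency of a query to an interval of length 0.98, then the query has an exact inclusion-exclusion formula with $n^{O(\log^2(2/\sigma))}$ terms.

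We also prove both bounds for iceberg data cubes over domains of size at most $q$, including cubes with hierarchies or ranges. There the first bound has $nq$ in place of $n$ and an additional factor $\log q$ in the exponent.

## Introduction

A condensed representation is useful to the extent that it answers questions that were not known when it was built. Mannila and Toivonen (1996) observed that the frequent sets of a 0/1 table can serve this purpose. The frequency of a boolean query is a signed sum of frequencies of sets, and one can estimate it by keeping the terms that are frequent. They bounded the error for disjunctions, asked how large the errors really are, and suggested treating the data cube in a similar way.

Later work has found smaller encodings of the frequent sets (Pasquier *et al.* 1999; Calders & Goethals 2002) and other estimators, such as maximum entropy (Pavlov, Mannila, & Smyth 2000). The best possible bounds are given by a linear program, and computing them is hard in general (Tatti 2006; Kaski, Mannila, & Mohapatra 2026). We consider the prior question of which answers the stored frequencies contain at all.

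Our main result applies to 0/1-valued queries defined on all rows, in the worst case over tables. If any method obtains a nontrivial guarantee for such a query from the $\sigma$-frequent sets and their negative border, then the query has an exact inclusion-exclusion formula with $n^{O(\log^2(2/\sigma))}$ terms and coefficients of that size. Plain truncation of this formula then works too, at a correspondingly lower threshold. The exponent cannot be improved in general.

The closest earlier results are those of Chattopadhyay, Dahiya, and Lovett (2025a; 2025b). They show that a boolean function with a short approximate formula has a quasi-polynomially longer exact one. This describes what can be done with approximate frequencies, or with a fixed short list of exact ones. Frequent sets are a different kind of information: their frequencies are exact, the collection depends on the table, and it can be exponentially large. We give a family of tables that are completely determined by their frequent sets and border at threshold $1/2$, although approximate frequencies need exponential precision to tell them apart.

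Our basic tool is a dimension of queries which equals the VC-dimension in the case of frequent sets, and which also applies to data cubes with large domains, hierarchies and ranges. We show that small dimension gives a short formula with small coefficients, and that large dimension gives indistinguishable tables. We then show that the bounds are sharp, and draw consequences for other condensed representations.

## Queries and frequent cells

In this section we set up a notation that covers both frequent sets and data cubes. Logarithms are to base 2 unless indicated.

There are $n$ attributes, with domains $D_1,\ldots,D_n$, where $2\le |D_i|\le q$. A *row* is an element of $D_1\times\cdots\times D_n$, and a *table* is a nonempty finite multiset of rows. Thus every rational probability distribution on rows is given by a table. A *query* is a function $\varphi$ from all rows to $\{0,1\}$. Its *frequency* $s(\varphi,r)$ is its average over the table $r$.

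For each attribute we fix a family of nonempty subsets of $D_i$, called *conditions*. The family contains $D_i$ and is closed under nonempty intersections. The *hull* of a nonempty set $E\subseteq D_i$ is the smallest condition containing $E$. We call these families a *scheme* if the following hold for each attribute.

- **(S1)** Each point in the hull of a set $E$ lies in the hull of $\{e,e'\}$ for some $e,e'\in E$.
- **(S2)** The indicator of each single value is the indicator of a condition, or a difference of two such indicators.

A *cell* is a product $C=H_1\times\cdots\times H_n$ of conditions. Its frequency $a(C,r)$ is the fraction of the rows of $r$ that lie in $C$.

**Example 1** In the *itemset scheme* the domains are $\{0,1\}$ and the conditions are $\{0,1\}$ and $\{1\}$. Cells correspond to sets $X$ of attributes, and their indicators are the monomials $M_X=\prod_{i\in X}x_i$.

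In the *cube scheme* the conditions are $D_i$ and the singletons. The cells are those of the data cube (Gray *et al.* 1996), and the frequent ones form an iceberg cube (Beyer & Ramakrishnan 1999).

We also obtain a scheme by taking the nodes of a tree whose leaves are the values, or the intervals of an ordered domain, or all nonempty subsets. Different attributes may use different choices. □

Let $0<\sigma\le1$. A cell is *frequent* if $a(C,r)\ge\sigma$. It belongs to the *negative border* if it is not frequent but every strictly larger cell is. The *$\sigma$-summary* of $r$ lists the frequent cells and the negative border, all with their exact frequencies. The *uncertainty* of a query is

$$u_\sigma(\varphi)=\sup\{|s(\varphi,r)-s(\varphi,r')| : r,r' \text{ have the same } \sigma\text{-summary}\}.$$

The smallest worst-case error of any estimator that reads the summary is $u_\sigma(\varphi)/2$. In the terminology of Mannila and Toivonen, the summary is $\varepsilon$-adequate for $\varphi$ exactly when $u_\sigma(\varphi)\le2\varepsilon$.

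A *formula* is a linear combination $F=\sum_j c_j1_{C_j}$ of indicators of cells. Its *length* is the number of terms and its *weight* is $\sum_j|c_j|$. It is a formula *for* $\varphi$ if $F=\varphi$ on every row. The following standard observation justifies truncation.

**Proposition 2** If $F$ has weight $W$ and $|F-\varphi|\le\varepsilon$ on every row, then $u_\sigma(\varphi)\le2\varepsilon+\sigma W$.

*Proof.* In two tables with the same summary, each cell either has the same frequency or has frequency below $\sigma$ in both. □

This argument uses only that all frequencies are known within $\sigma$. A summary can say much more. In the itemset scheme, if the row of all ones makes up a fraction $\sigma$ of the table, then every set is frequent and the entire distribution of rows can be recovered. Exactness helps in the worst case too.

**Example 3** In the itemset scheme, let $\varphi$ say that the initial run of ones has odd length. Then $\varphi=x_1-x_1x_2+x_1x_2x_3-\cdots$. The frequencies of the terms are nonincreasing and their signs alternate, so $u_\sigma(\varphi)\le\sigma$ for every $n$.

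Now let $n$ be even. Consider the table of rows $1^i0^{n-i}$ with $i<n$ even, and the corresponding table with $i$ odd. The query has frequency 0 in one and 1 in the other, although all frequencies of sets agree within $2/n$. □

## The dimension of a query

Let $f$ be a real function on rows. When an attribute is understood, $f_a$ denotes the function of the other attributes obtained by substituting the value $a$.

A *probe* on an attribute is a triple $(e,e',b)$ of its values such that $b\ne e$ and $b$ lies in the hull of $\{e,e'\}$. We allow $e'=e$ and $e'=b$. In particular, $(a,b,b)$ is a probe whenever $a\ne b$. A probe offers three operations, two substitutions and one difference:

$$f\mapsto f_e,\qquad f\mapsto f_{e'},\qquad f\mapsto f_b-f_e.$$

By the definition of the hull, probes have the following property.

> (∗) A condition that contains exactly one of $e$ and $b$ omits $e$ or $e'$.

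A *system* is a set of probes on distinct attributes. A *pattern* chooses one of the three operations for each probe of the system. The function $f$ *shatters* the system if no pattern turns $f$ into the identically zero function. The empty system is shattered exactly when $f\ne0$. The *dimension* of $f$ is the largest size of a shattered system, and the zero function has dimension 0.

By (∗), at most two operations of a probe leave a cell indicator nonzero. Hence every formula for a function of dimension $k$ has length at least $(3/2)^k$.

**Example 4** In the itemset scheme, every function has a unique expansion in monomials. The probe $(0,0,1)$ offers $f_0$, which keeps the monomials without the attribute, and $f_1-f_0$, which keeps those with it. Every other probe also offers these two operations, up to sign. So the dimension is the VC-dimension of the family of sets that occur in the expansion.

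In the binary cube scheme, the operations are $f_0$, $f_1$ and $\pm(f_1-f_0)$. The query "all attributes are 0" has dimension 0 in this scheme and dimension $n$ in the itemset scheme. □

**Theorem 5** There is an absolute constant $B$, and for each $\gamma\in(0,1)$ a constant $c>0$, such that the following holds in every scheme for every query $\varphi$ of dimension $k\ge1$.

(a) There is a formula for $\varphi$ with integer coefficients and weight at most
$$W=(2nq/k)^{Bk\log q}.$$
In particular, $u_\sigma(\varphi)\le\sigma W$.

(b) If $\sigma\ge5\cdot2^{-c\sqrt k}$, then $u_\sigma(\varphi)\ge1-\gamma$.

The two parts are proved in the next two sections. Lemma 8 below also shows that a query of dimension 0 is zero or the indicator of a cell. Eliminating $k$ therefore gives the following.

**Corollary 6** Fix $\gamma\in(0,1)$. If $u_\sigma(\varphi)<1-\gamma$, then $\varphi$ has dimension $O(\log^2(2/\sigma))$, and it has a formula with integer coefficients whose length and weight are at most

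$$(nq)^{O(\log q\,\log^2(2/\sigma))}.$$

The strategy for part (b) comes from Chattopadhyay, Dahiya, and Lovett (2025a; 2025b): find random restrictions that preserve the degree of the query and usually destroy each long term. Their first paper treats monomials and their second treats binary subcubes. For exact summaries it is not enough that each cell usually has low degree. *Every* frequent cell must have low degree in *every* restriction that is used. Shattering a fixed system gives this stronger property.

For itemsets, a shattered set is supplied by the lemma of Sauer (1972) and Shelah (1972). As we recall, restrictions of this kind on a fixed set of variables also occur in (Bhattacharya *et al.* 2026), and we claim no novelty for that step. In the other schemes formulas are not unique, and there is no family of terms to which the lemma can be applied. Lemmas 7 and 8 replace it, following Pajor's (1985) idea of counting all shattered sets.

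The coefficients need a separate argument. Knop *et al.* (2021) conjecture that weight is polynomial in length for itemsets. We bound the weight in terms of the dimension instead.

## Exact inclusion-exclusion

Let $N(f)$ be the number of systems shattered by $f$. If $f$ has dimension $k\ge1$, then

$$N(f)\le\sum_{j\le k}\binom njq^{3j}\le(\mathrm e\,nq^3/k)^k.\tag{1}$$

**Lemma 7** For every value $a$ we have $N(f_a)\le N(f)$. For every probe $(e,e',b)$,

$$N(f_e)+N(f_{e'})+N(f_b-f_e)\le2N(f).$$

*Proof.* Operations on different attributes commute. So a system shattered by a substitution or a difference of $f$ is shattered by $f$, which gives the first claim. A system counted once or twice on the left is thus counted twice on the right. If it is counted three times on the left, then $f$ also shatters its extension by the probe. These extensions are distinct, and none of them is counted on the left. □

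We call a number an *iterated difference* of $f$ if it is obtained from $f$ by applying to each attribute either a substitution or a difference between two distinct values.

**Lemma 8** Let $p=1+\log_{3/2}(8q)$. Every real function $f$ has a formula of length at most $N(f)^p$ whose coefficients are, up to sign, iterated differences of $f$.

*Proof.* We use induction on the number of attributes. The claim is clear if $f=0$ or there are no attributes. Otherwise fix an attribute and write $\alpha(g)=N(g)/N(f)$.

A *piece* is a product $\pm1_Hg$, where $H$ is a condition on this attribute and $g$ is a substitution or a difference of $f$. Its *size* is $\alpha(g)$. By induction, it suffices to write $f$ as a sum of pieces with $\sum\alpha(g)^p\le1$.

Let $E=\{a:\alpha(f_a)>2/3\}$. If $E$ is empty, use $f=\sum_b1_{\{b\}}f_b$. By (S2), this gives at most $2q$ pieces of size at most $2/3$, and $2q(2/3)^p\le1$.

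Otherwise let $G$ be the hull of $E$. Choose $a\in E$ with the smallest $\alpha(f_a)$, and write $\alpha(f_a)=1-\delta$, so that $0\le\delta<1/3$. We have

$$f=1_Gf_a+\sum_{b\in G\setminus\{a\}}1_{\{b\}}(f_b-f_a)+\sum_{b\notin G}1_{\{b\}}f_b.\tag{2}$$

For $b\in G$, (S1) gives $e,e'\in E$ whose hull contains $b$. Write

$$f_b-f_a=(f_b-f_e)+(f_e-f_a).$$

Each summand either is zero or is the difference offered by a probe, namely $(e,e',b)$ or $(a,e,e)$. Both substitutions of these probes have size at least $1-\delta$. By Lemma 7, each summand has size at most $2\delta$.

Let $t$ be the largest among $2\delta$ and the numbers $\alpha(f_b)$ for $b\notin G$. Then $t\le2/3$. By (S2), the two sums in (2) consist of at most $4(q-1)$ pieces of size at most $t$.

It remains to treat $1_Gf_a$. If $t=2\delta$, its size is $1-t/2$. If $t>2\delta$, choose $b\notin G$ with $\alpha(f_b)=t$ and write

$$1_Gf_a=1_G(f_a-f_b)+1_Gf_b.$$

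The second piece has size $t$. By Lemma 7 for the probe $(a,b,b)$, the first has size at most $2-(1-\delta)-t\le1-t/2$.

In both cases we have one piece of size at most $1-t/2$ and at most $4q$ pieces of size at most $t$. Finally,

$$(1-t/2)^p+4q\,t^p\le1-t/2+4q(2/3)^{p-1}t=1.\qquad□$$

An iterated difference of a query could a priori be exponential in $n$. The next lemma shows that small dimension prevents this. The branching in its proof is in the spirit of (Ehrenfeucht & Haussler 1989).

**Lemma 9** There is an absolute constant $B'$ with the following property. Let $k\ge1$, and let $g:\{0,1\}^m\to[-1,1]$ have dimension at most $k$ in the binary cube scheme. Then the difference of $g$ in all $m$ attributes has absolute value at most $\max\{2,m/k\}^{B'k}$.

*Proof.* Fix $k$. For real $y\ge1$, let $\Delta(y)$ be the supremum of this absolute value over all such $g$ with $m\le ky$. Clearly $\Delta(y)\le2^{ky}$. Choose an absolute constant $y_0\ge6$ such that $32y^{1/3}\ln y\le\sqrt y$ for all $y\ge y_0$. We show that

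$$\Delta(y)\le y^{49k}\Delta(\sqrt y)\qquad\text{for } y\ge y_0.\tag{3}$$

Iterating (3) gives $\Delta(y)\le y^{98k}2^{ky_0}$, which proves the lemma.

Let $m\le ky$. There are two probes on each attribute, so $N(g)\le(2\mathrm e\,y)^k\le y^{2k}$. Since $p<8$ for $q=2$, Lemma 8 gives a formula for $g$ with $L\le y^{16k}$ terms. Put $\eta=y^{-1/3}/2\le0.4$.

We expand the $m$-fold difference along a tree, treating one attribute at each level. A term of the formula is *alive* at a node if the operations on the path to the node leave it nonzero. Nodes without live terms contribute zero and are discarded.

At a node, let $\theta$ be the fraction of live terms that do not constrain the next attribute. There are two cases.

- If $\theta\ge\eta$, we *retain* the difference in this attribute. The node has one child, in which at most a fraction $1-\eta$ of its live terms survive.
- If $\theta<\eta$, we write the difference as the substitution of 1 minus the substitution of 0. The node has two children.

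Consider the second case. Let $\beta$ be the fraction of live terms that require the less popular value. The children keep fractions $\beta+\theta$ and $1-\beta$ of the live terms. We claim that

$$(\beta+\theta)^3+(1-\beta)^3\le1+1/y.$$

If $\beta<\eta$, the first summand is at most $(2\eta)^3=1/y$. If $\beta\ge\eta$, then $\beta+\theta\le2\beta$ and $\beta+\theta\le(1+\theta)/2\le0.7$. The first summand is then at most $\beta$, and the second is at most $1-\beta$. This proves the claim.

Thus the sum, over the nodes of a level, of the cube of the number of live terms grows by a factor of at most $1+1/y$ per level. The number of remaining leaves is therefore at most

$$L^3(1+1/y)^m\le y^{48k}\mathrm e^k\le y^{49k}.$$

If the path to such a leaf retains $j$ differences, then $L(1-\eta)^j\ge1$, and so

$$j\le\eta^{-1}\ln L\le32k\,y^{1/3}\ln y\le k\sqrt y.$$

Up to sign, the leaf contributes the $j$-fold difference of a restriction of $g$ to $j$ attributes. That restriction is bounded by 1 and has dimension at most $k$. So the contribution is at most $\Delta(\sqrt y)$ in absolute value, and (3) follows. □

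*Proof of Theorem 5(a).* Take the formula of Lemma 8. Its coefficients are integers. Up to sign, each of them is the full difference of the restriction of $\varphi$ to a subcube, in which some attributes range over pairs $\{a_i,b_i\}$ and the others are fixed. Since $(a_i,b_i,b_i)$ is a probe in every scheme, this restriction has dimension at most $k$ in the binary cube scheme. By (1) and Lemma 9, the weight is at most

$$(\mathrm e\,nq^3/k)^{pk}\,(2n/k)^{B'k}\le(2nq/k)^{Bk\log q}$$

for a suitable $B$. Proposition 2 gives the bound on $u_\sigma(\varphi)$. □

## Tables with the same summary

We use the following result, which rests on Huang's (2019) sensitivity theorem.

> For every $\varepsilon\in(0,1/2)$ there is $c_\varepsilon>0$ such that, if $g:\{0,1\}^j\to\{0,1\}$ has degree $j$ as a real multilinear polynomial, then every real polynomial within $\varepsilon$ of $g$ on $\{0,1\}^j$ has degree at least $c_\varepsilon\sqrt j$.

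This is Theorem 4 of (Aaronson *et al.* 2021), together with the standard fact that changing the constant error changes approximate degree by only a constant factor.

We prove more than Theorem 5(b). The summary may be supplemented by further exact frequencies, chosen with full knowledge of the table.

**Theorem 10** For each $\gamma\in(0,1)$ there is $c>0$ with the following property. In any scheme, let $\varphi$ be a query of dimension $k\ge1$, and let $5\cdot2^{-c\sqrt k}\le\sigma\le1$. Then there is a table $r$ such that, for every family $\mathcal F$ of $M\ge0$ cells, there are tables $r_0,r_1$ that have the same $\sigma$-summary as $r$, agree with $r$ on the frequencies of all cells in $\mathcal F$, and satisfy

$$s(\varphi,r_1)-s(\varphi,r_0)\ge(1-\gamma)(1-M\sigma).$$

*Proof.* Put $\varepsilon=(1-\gamma)/2$, $d=\lceil c_\varepsilon\sqrt{k/3}\rceil$ and $c=c_\varepsilon\log(3/2)/\sqrt3$. Then

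$$3(2/3)^{d-1}<\sigma.\tag{4}$$

Fix a shattered system of $k$ probes $(e_i,e_i',b_i)$. Let $P$ be the set of patterns with at least $k/3$ differences. Every pattern makes one of the three choices at least $k/3$ times, so by symmetry $|P|\ge3^{k-1}$.

*Two distributions for each pattern.* Let $\pi\in P$ have $j$ differences. It turns $\varphi$ into a nonzero function of the attributes outside the system. Fix these attributes at a point where this function is nonzero. Fix the substituted attributes as $\pi$ prescribes, and let each remaining attribute range over $\{e_i,b_i\}$. This defines a set of rows $Q_\pi\cong\{0,1\}^j$.

The $j$-fold difference of $\varphi$ on $Q_\pi$ is nonzero, so $\varphi$ has degree $j$ there. Hence no polynomial of degree less than $d$ is within $\varepsilon$ of $\varphi$ on $Q_\pi$. By linear programming duality, there is a rational-valued function $h$ on $Q_\pi$ that is orthogonal to all polynomials of degree less than $d$ and satisfies

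$$\sum|h|=2,\qquad\sum h\varphi\ge2\varepsilon=1-\gamma.$$

As $h$ is orthogonal to the constants, its positive and negative parts are probability distributions $\mu_\pi^1$ and $\mu_\pi^0$. Let $\bar\mu_\pi$ be their average.

Call a table *admissible* if its distribution is $|P|^{-1}\sum_{\pi\in P}\nu_\pi$, where each $\nu_\pi$ is one of $\mu^0_\pi$, $\mu^1_\pi$ and $\bar\mu_\pi$.

*All admissible tables have the same summary.* The *order* of a cell $C=H_1\times\cdots\times H_n$ is the number of probes of the system for which $H_i$ contains exactly one of $e_i$ and $b_i$. We need two facts.

1. *A cell of order at most $d-1$ has the same frequency in all admissible tables.* Indeed, on each $Q_\pi$ its indicator is a product of functions of single attributes, and at most $d-1$ of these are nonconstant.
2. *A cell of order at least $d-1$ meets $Q_\pi$ for less than a fraction $\sigma$ of the patterns $\pi\in P$.* Indeed, by (∗), at each probe that contributes to the order, one of the three choices makes $Q_\pi$ disjoint from the cell. So a cell of order $m$ meets $Q_\pi$ for at most $2^m3^{k-m}\le3(2/3)^m|P|$ patterns, and (4) applies.

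By the second fact, cells of order at least $d-1$ are infrequent in every admissible table. By the first, the frequent cells and their frequencies are therefore the same in all these tables, and hence so is the negative border.

A cell of order at least $d$ is not in the border. Replacing one of its contributing conditions by the whole domain gives a strictly larger cell of order at least $d-1$, which is infrequent. So the first fact applies to the border cells too, and the summaries are equal.

*Choice of the tables.* Let $r$ use $\bar\mu_\pi$ for every $\pi$. Given $\mathcal F$, call $\pi$ *spoiled* if $Q_\pi$ meets a cell of $\mathcal F$ of order at least $d$. By the second fact, at most a fraction $M\sigma$ of $P$ is spoiled.

For $i=0,1$, let $r_i$ use $\bar\mu_\pi$ for spoiled patterns and $\mu^i_\pi$ for the others. The three tables agree on the cells of $\mathcal F$ of order less than $d$ by the first fact, and on the remaining cells of $\mathcal F$ by construction. Every unspoiled pattern contributes at least $(1-\gamma)/|P|$ to $s(\varphi,r_1)-s(\varphi,r_0)$, and every spoiled pattern contributes zero. □

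The case $M=0$ is Theorem 5(b).

The theorem also applies to the confidence of a rule $C\Rightarrow\psi$ whose left-hand side is a cell. Put $\varphi=1_C\psi$. When $C$ is frequent, part (a) determines the confidence within $\sigma W/a(C,r)$. In the situation of part (b), with $\sigma\le1-\gamma$, the cell $C$ has frequency at least $1-\gamma$ in $r_1$, and hence the same frequency in $r_0$. The two confidences then differ by at least $1-\gamma$.

## Sharpness of the bounds

The two exponents in Theorem 5 are different. We show that for itemsets neither can be improved by more than a constant factor.

We use Chebyshev polynomials $T_D$, as in (Linial & Nisan 1990). Let $z$ be a sum of $m$ queries, each with an itemset formula of weight at most 4. For $0<\varepsilon<1$ and $D=\lceil\sqrt{m/(2\varepsilon)}\rceil$, put

$$F=\frac{T_D(1+2(1-z)/m)}{T_D(1+2/m)}.\tag{5}$$

The denominator is at least $1+2D^2/m\ge1/\varepsilon$. So $F=1$ when $z=0$, and $|F|\le\varepsilon$ otherwise. The argument of the numerator has weight at most 11, and the absolute values of the coefficients of $T_D$ sum to at most $3^D$. Weight is submultiplicative, so $F$ has weight at most $33^D$.

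**Example 11** Consider the disjunction of $n$ items in the itemset scheme. Its negation has dimension $n$ and the same uncertainty. Formula (5) with $z=\sum_i x_i$ gives $u_\sigma\le2\varepsilon+\sigma33^D$. Together with Theorem 5(b), this shows that the threshold needed for any fixed uncertainty in $(0,1)$ is $2^{-\Theta(\sqrt n)}$.

This is the counterpart for frequent sets of the Linial–Nisan theorem, which Mannila and Toivonen noted does not apply to them directly. □

**Example 12** Let $1\le k\le n/4$ and $b=\lfloor n/(2k)\rfloor$. Take $k$ disjoint blocks of $2b$ binary attributes, and let $\varphi$ say that each block contains at most one zero. The case of a single block is an example from (Chattopadhyay, Dahiya, & Lovett 2025a). For a block $X$, the expansion is

$$\sum_{i\in X}M_{X\setminus\{i\}}-(|X|-1)M_X.\tag{6}$$

One attribute of a block can be shattered but two cannot, so $\varphi$ has itemset dimension $k$.

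We first bound the uncertainty. Split a block into parts $Y$ and $Z$ by independent fair coins. The query $(1-M_Y)(1-M_Z)$ is 0 if the block has at most one zero, and otherwise it is 1 with probability at least $1/2$. Let $z$ be the sum of $\lceil\log(1/\varepsilon)\rceil$ independent such queries for each block.

The average of (5) over the splits is within $2\varepsilon$ of $\varphi$ on every row. For fixed $\varepsilon$, it has weight $2^{O(\sqrt k)}$. By Proposition 2, $u_\sigma(\varphi)\le5\varepsilon$ at a threshold $\sigma=2^{-O(\sqrt k)}$, both for itemsets and for the binary cube.

We next bound the length. Consider a formula for $\varphi$ of length $L$ in the binary cube scheme, which includes all itemset formulas. Set the attributes outside the blocks to 1. Pair the attributes within each block, and set a random member of each pair to 1. A cell that requires $j$ zeros survives with probability at most $2^{-j}$. So for some choice, every surviving cell requires at most $\log L$ zeros and expands into at most $L$ monomials.

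By (6), the restricted query has exactly $(b+1)^k$ monomials. Hence $L^2\ge(b+1)^k$, and

$$L\ge(n/2k)^{k/2}.$$

Thus Theorem 5(b) and the weight in Theorem 5(a) are optimal for itemsets, up to constant factors in the exponents. Taking $k\le\sqrt n$ shows the same for Corollary 6, for both itemsets and the binary cube. □

**Example 13** For itemsets, the threshold in Theorem 5(a) can also be necessary. Take one attribute $z$, and $k$ blocks that each consist of two sequences $x_1,\ldots,x_{m+1}$ and $y_1,\ldots,y_{m+1}$. Thus $n=2k(m+1)+1$. Let $\varphi$ be the parity of $z$ plus the total length of the initial runs of ones in the $2k$ sequences. Each monomial of $\varphi$ meets each sequence in a prefix, so the dimension is at most $2k+1$.

Choose an index $i\in\{0,\ldots,m\}$ for every block. Let $x_{i+1}$, $y_{m-i+1}$ and $z$ be free. In each sequence, set the earlier attributes to 1 and the later ones to 0. This gives $(m+1)^k$ subcubes, on each of which $\varphi$ is the parity of the free attributes or its negation. Put the rows of every subcube into $r_0$ or $r_1$ according to the value of $\varphi$.

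A set has equal counts on the two halves of a subcube unless it contains all the free attributes. The free attributes other than $z$ are simultaneously 1 in no other subcube. So every set with different frequencies in $r_0$ and $r_1$ properly contains a set of frequency at most $(m+1)^{-k}$ in both. Therefore $u_\sigma(\varphi)=1$ for all $\sigma>(m+1)^{-k}$. □

## Other condensed representations

The lower bound applies to every representation that can be computed from the summary, such as the frequent closed sets or the frequent non-derivable sets. Theorem 10 also shows that choosing the stored cells in some other way does not enlarge the class of answerable queries, up to quasi-polynomial changes in the parameters. Here *quasi-polynomial* means at most $2^{(\log n)^{O(1)}}$.

**Corollary 14** Let $\varphi_n$ be a sequence of queries on $n$ attributes, in schemes with quasi-polynomial $q$. The following are equivalent.

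1. We have $u_\sigma(\varphi_n)\le0.99$ for some threshold with quasi-polynomial $1/\sigma$.
2. There is a quasi-polynomial $M$ such that every table has $M$ cells whose exact frequencies confine the frequency of $\varphi_n$ to an interval of length $0.99$.
3. The dimension of $\varphi_n$ is $(\log n)^{O(1)}$.
4. There is a formula for $\varphi_n$ of quasi-polynomial length.
5. There is a formula for $\varphi_n$ of quasi-polynomial weight.

*Proof.* Theorem 5(a) shows that 3 implies 4 and 5. Clearly 4 implies 2, and Proposition 2 shows that 5 implies 1. Theorem 10 with $\gamma=0.001$ shows that each of 1 and 2 implies 3. For 1 take $M=0$, and for 2 take $\sigma=1/(1000M)$. □

Theorem 10 also covers approximate formulas. Suppose a formula of length $M\ge1$ is within $1/3$ of $\varphi$ on every row. Then the frequencies of $\varphi$ in two tables that agree on its cells differ by at most $2/3$. Taking $\gamma=0.1$ and $\sigma=1/(10M)$, we see that $\varphi$ has dimension $O(\log^2(2M))$. With Theorem 5(a), this recovers the quasi-polynomial relation of Chattopadhyay, Dahiya, and Lovett between approximate and exact length, and extends it to every scheme.

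Our proofs use the freedom to put any row in a table. When the rows are restricted, exact summaries can be exponentially more informative than approximate frequencies.

**Example 15** Let $\lambda$ be a positive integer and $b$ a prime between $2\lambda^3$ and $4\lambda^3$. Use the itemset scheme on the $n=b^2$ attributes $(v,w)\in\mathbb F_b^2$. For each polynomial $g$ over $\mathbb F_b$ of degree less than $\lambda$, let $t_g$ be the row whose zeros form the graph of $g$. We claim that, among tables made of these rows, the $1/2$-summary determines the frequency of every row.

The summary contains the frequencies of all single attributes. Call an attribute *heavy* if it is zero in more than a fraction $1/(2\lambda)$ of the rows, and *light* otherwise. For each $v$, fewer than $2\lambda$ attributes $(v,w)$ are heavy. Every set of at most $\lambda$ light attributes is frequent.

Suppose the graph of $g$ has $\lambda$ light points. Inclusion-exclusion gives the fraction of rows that are zero at all of them, and this is the frequency of $t_g$. Call the other polynomials *exceptional*.

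For any $j\le2\lambda$ exceptional polynomials, there is a $v$ at which their points are heavy and pairwise distinct. This is because at most $(\lambda-1)(j+\binom j2)<b$ values of $v$ fail. Hence there are fewer than $2\lambda$ exceptional polynomials, and some $v$ separates them all. For an exceptional $g$, take the fraction of zeros in the attribute $(v,g(v))$ and subtract the contributions of the non-exceptional rows. The result is the frequency of $t_g$, which proves the claim.

On the other hand, divide the $b^\lambda$ rows at random into two tables. By Hoeffding's inequality and a union bound, for large $\lambda$ there is a division in which the frequencies of all $2^n$ sets agree within

$$O\bigl(\sqrt{n/b^\lambda}\bigr)=2^{-\Omega(n^{1/6})}.$$

These two tables have no row in common. □

## Conclusions

For boolean queries defined on all rows, and in the worst case over tables, one combinatorial dimension governs what can be learned from frequent sets or from an iceberg cube. A query of small dimension has a short exact formula that can safely be truncated. A query of large dimension can be left almost completely undetermined, whatever estimator is used, unless the threshold is very low. For frequent sets, both bounds are optimal up to constants in the exponents.

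Several questions remain open. We have not given an efficient algorithm for computing the dimension or the formula. We do not know whether the factor $\log q$ in the exponent is necessary. We have treated the confidence of a rule only when its left-hand side is a cell. Finally, Example 15 indicates that tables subject to integrity constraints need a different theory.
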